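\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[square,numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\pagestyle{plain}

\title{\Large \bf On Dimension-Restricted Likelihood Ratio Tests\\ That Are Uniformly Less Powerful}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trosset, Gao, and Priebe showed that restricting a likelihood ratio test (LRT) to a submodel of lower dimension may reduce power at some alternatives, although it increases power at local alternatives in the limit. We ask whether restriction can reduce power at {\em every}\/ alternative in the submodel. It can, in every exponential family of dimension at least two, at every size, and for all large sample sizes $n$. In fact, any smooth submodel that misses an open cone with vertex at the simple null hypothesis acquires this property after a smooth deformation confined to within $O(n^{-1/2})$ of the null. The radius is of optimal order, and the Hardy-Weinberg submodel is covered. When the dimension of the model is large, the loss can be nearly total: the power of the restricted LRT stays below $\alpha+\epsilon$ on the entire submodel, while that of the unrestricted LRT reaches $1-\epsilon$. We also give an explicit example with a composite null. For a trivariate normal mean on the helicoid $(s\cos 3t,s\sin 3t,t)$, the restricted LRT of $s=0$ is less powerful at every alternative and every size $\alpha\in[10^{-15000},1)$.
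\end{abstract}

\tableofcontents

\section{Introduction}
\label{intro}

A statistician who knows that a parameter lies in a submodel can maximize the likelihood over that submodel, or can ignore this knowledge and maximize over the full model. We study submodels for which ignoring it is better no matter which alternative is true. A small example shows that such submodels exist.

\subparagraph{Elementary Example}
Draw one observation from the trinomial distribution with probabilities
\[
\psi(t)=\frac{(3+3t,\;3-3t,\;2+t^2)}{8+t^2},\qquad -1<t<1,
\]
and test $H_0:t=0$, under which the probabilities are $(3/8,3/8,1/4)$. Over the full trinomial model, the ratios of maximized likelihood to null likelihood at the three outcomes are $8/3$, $8/3$, and $4$. Over the submodel they are $16/9$, $16/9$, and $4/3$. Thus the unrestricted likelihood ratio test (LRT) regards the third outcome as the strongest evidence against $H_0$, and the restricted LRT regards it as the weakest. That outcome has probability greater than $1/4$ whenever $t\neq0$. If both tests are randomized to have size $\alpha\in(0,1)$, then at every alternative the unrestricted LRT has power greater than $\alpha$ and the restricted LRT has power less than $\alpha$.
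\hfill $\Box$

\bigskip

Call a submodel {\em reversing}, for a given null hypothesis, size, and sample size, if the restricted LRT is strictly less powerful than the unrestricted LRT at every alternative in the submodel. The Elementary Example adapts Stein's well-known example of a worse-than-useless LRT \citep[Chapter 6, Problems]{lehmann:1986}; see also \citep{lehmann:2006}. It relies on a single observation and an exact tie, and one might expect the phenomenon to disappear with normal data or large samples.

The literature encourages that expectation. Marden's conjecture, recorded in Al-Rawwash's 1986 dissertation \citep{alrawwash:1986}, was that restricting the alternative always improves the LRT. Praestgaard \citep{praestgaard:2012} proved a result of this kind for a normal mean restricted to a convex cone. Abu-Dayyeh, Al-Jararha, and Madan \citep{abudayyeh:2003} found that it fails when a bivariate normal mean is restricted to a square. Trosset, Gao, and Priebe \citep{trosset:2016} then considered restrictions that lower the dimension. They proved that such restrictions help asymptotically at local alternatives, and that the Hardy-Weinberg restriction hurts at some alternatives in finite samples. They also cautioned that their counterexamples, in which the power functions cross, give no reason to prefer the unrestricted test. Similar crossings occur for information tests \citep{trosset:2019}.

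Dominated LRTs are known in other settings. Warrack and Robertson \citep{warrack:1984}, Men\'endez and Salvador \citep{menendez:1991}, and Men\'endez, Rueda, and Salvador \citep{menendez:1992} found composite, cone-constrained normal hypotheses for which discarding part of the model enlarges the critical region without increasing its size. That mechanism is unavailable when the null is simple or both tests are similar. Lehmann \citep{lehmann:2006} emphasized that an average likelihood ratio test dominates the LRT when a group permutes the alternatives transitively. Wei, Wainwright, and Guntuboyina \citep{wei:2019} exhibited high-dimensional cones for which the LRT has a suboptimal minimax rate. In estimation, Al-Ghattas \citep{alghattas:2026} recently showed that tightening a convex constraint can increase the risk of least squares, at a point or in the worst case. We know of no earlier study of whether the unrestricted LRT can dominate on the whole of a smooth submodel of lower dimension.

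We will see that neither normality nor large samples prevent reversal. Section~\ref{convex} shows how to deform a submodel, of any dimension, so that its LRT imitates a prescribed convex test. Section~\ref{reversal} contains the main result: under one mild geometric condition, every smooth submodel of an exponential family can be made reversing by altering it within $O(n^{-1/2})$ of the null. Section~\ref{loss} shows that a reversing restriction can destroy almost all power. Section~\ref{helicoid} analyzes an explicit example, the helicoid, and Section~\ref{disc} discusses the limits of these results.

\section{Convex Tests as Restricted LRTs}
\label{convex}

Let $X_1,\ldots,X_n$ be independent observations from a minimal exponential family of dimension $k\geq2$, with open convex natural parameter set $\Theta$. Until Section~\ref{helicoid}, the null hypothesis is simple. After affine changes of the parameter and the sufficient statistic, it is $H_0:\theta=0$, and
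\[
\frac{dP_\theta}{dP_0}(x)=\exp\{\theta\cdot x-A(\theta)\},\qquad E_0X_1=0,\qquad \operatorname{Cov}_0X_1=I.
\]
The Euclidean norm $|\theta|$ is then the Fisher information norm at the null. A {\em submodel}\/ is a smooth embedded submanifold $\Psi\subset\Theta$ that contains $0$ and has dimension $d$, where $1\leq d<k$.

We use the local parameter $h=\sqrt n\,\theta$. Let $Z_n=n^{-1/2}\sum X_i$ and $A_n(h)=nA(h/\sqrt n)$. The function $A_n$ is convex and nonnegative, and it converges to $|h|^2/2$ uniformly on bounded sets. If $0\in\Gamma\subset\sqrt n\,\Theta$, then half the LRT statistic for the parameter set $\Gamma/\sqrt n$ is $f_{n,\Gamma}(Z_n)$, where
\[
f_{n,\Gamma}(z)=\sup_{h\in\Gamma}\{h\cdot z-A_n(h)\}.
\]
Fix $\alpha\in(0,1)$. The LRT $\phi_{n,\Gamma}$ rejects above a critical value, accepts below it, and rejects with a constant probability at it, so as to have size exactly $\alpha$. These requirements determine the test almost surely. Let $\phi_n$ denote the unrestricted LRT, for which $\Gamma=\sqrt n\,\Theta$, and set
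\begin{equation}
F_{n,\Gamma}(h)=E_0\left[(\phi_n-\phi_{n,\Gamma})\,e^{h\cdot Z_n}\right].
\label{eq:Fn}
\end{equation}
This is $e^{A_n(h)}$ times the difference between the unrestricted and restricted powers. Hence $F_{n,\Gamma}(0)=0$, and $\Gamma/\sqrt n$ is reversing if and only if $F_{n,\Gamma}>0$ on $\Gamma\setminus\{0\}$.

Let $\gamma$ denote standard normal measure on $\R^k$, let $B_t$ denote the closed ball of radius $t$ about $0$, and define $r$ by $\gamma(B_r)=1-\alpha$. Suppose that $K$ is a compact convex set that has $0$ in its interior and satisfies $\gamma(K)=1-\alpha$. The limiting analogue of (\ref{eq:Fn}) for the test that accepts on $K$ is
\[
F_K(h)=\int(1_K-1_{B_r})(z)\,e^{h\cdot z}\,d\gamma(z).
\]
Write $H(h)=\max_{z\in K}h\cdot z$ and $D=\max_{z\in K}|z|$. Choose $c$ and $b$ such that
\begin{equation}
0<2c\leq\min_{|u|=1}H(u)^2,\qquad 0<2bD<c.
\label{eq:cb}
\end{equation}
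For a unit vector $u$, the roots of $tH(u)-t^2/2=c$ are
$t_\pm(u)=H(u)\pm\sqrt{H(u)^2-2c}$.
Define the {\em core}\/ $S$ and the {\em gap}\/ $V$ by
\begin{align*}
S&=\{tu:|u|=1,\ 0\leq t\leq t_-(u)\},\\
V&=\{tu:|u|=1,\ t_-(u)<t<t_+(u)\}=\{h:H(h)-|h|^2/2>c\}.
\end{align*}
The core is compact and disjoint from the gap. Because $t_-(u)>c/D>2b$, its interior contains $B_{2b}$. We say that sets $\Gamma_n$, with $0\in\Gamma_n\subset\sqrt n\,\Theta$, {\em realize}\/ $K$ if
\begin{enumerate}
\item[(A)] no point of $V$ is a subsequential limit of points $h_n\in\Gamma_n$, and
\item[(B)] every point of $\partial S$ is a limit of points $h_n\in\Gamma_n$.
\end{enumerate}
For example, the sets $\sqrt n\,\Theta$ realize $B_r$, with $c=r^2/2$ and $V$ empty. Neither condition involves the dimension of $\Gamma_n$.

\begin{lemma}
Suppose that the sets $\Gamma_n$ realize $K$.
\begin{enumerate}
\item For each $\epsilon\in(0,1)$ and all large $n$, the test $\phi_{n,\Gamma_n}$ accepts when $Z_n\in(1-\epsilon)K$ and rejects when $Z_n\notin(1+\epsilon)K$.
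\item Uniformly on bounded sets, the power of $\phi_{n,\Gamma_n}$ at $h/\sqrt n$ converges to $1-\gamma(K-h)$, and $F_{n,\Gamma_n}$ converges to $F_K$ together with its first two derivatives.
\item For all large $n$, every set that contains $0$ and agrees with $\Gamma_n$ outside $B_{2b}$ has the same LRT as $\Gamma_n$.
\end{enumerate}
\label{lm:realize}
\end{lemma}

\subparagraph{Proof}
Write $f_n=f_{n,\Gamma_n}$ and $t_0=4D+1$. For large $n$, we have $h\cdot z-A_n(h)<0$ whenever $|z|\leq2D$ and $|h|=t_0$. This expression is concave in $h$ and vanishes at $h=0$, so it is also negative when $|h|>t_0$. On $B_{2D}$, therefore, $f_n$ is a supremum over $\Gamma_n\cap B_{t_0}$ and has Lipschitz constant $t_0$.

Let $z\in\partial K$. Since $h\cdot z-|h|^2/2\leq c$ for $h\notin V$, condition (A) gives $\limsup f_n(z)\leq c$. If $u$ is an outer unit normal to $K$ at $z$, then $h=t_-(u)u$ satisfies $h\cdot z-|h|^2/2=c$, so (B) gives $\liminf f_n(z)\geq c$. By the Lipschitz bound, $f_n\to c$ uniformly on $\partial K$.

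The function $f_n$ is convex and nonnegative and vanishes at $0$. Hence
\begin{equation}
f_n(tz)\leq tf_n(z),\qquad 0<t\leq1.
\label{eq:ray}
\end{equation}
Together with the Lipschitz bound, this shows that $f_n\leq c+t_0D\epsilon+o(1)$ on $(1+\epsilon)K$ and that $f_n\geq c-t_0D\epsilon-o(1)$ outside $(1-\epsilon)K$. By the central limit theorem, the limiting null probabilities of these two regions exceed $1-\alpha$ and $\alpha$, respectively. As $\epsilon$ is arbitrary, the critical values converge to $c$. But (\ref{eq:ray}) also gives $f_n\leq(1-\epsilon)c+o(1)$ on $(1-\epsilon)K$ and $f_n\geq(1+\epsilon)c-o(1)$ outside $(1+\epsilon)K$. This proves the first assertion.

Because $E_0e^{h\cdot Z_n}\to e^{|h|^2/2}$ for every $h$, polynomial multiples of $e^{h\cdot Z_n}$ are uniformly integrable for bounded $h$ and large $n$. Also, $\gamma(\partial K)=0$. The first assertion and the central limit theorem now show that $E_0[\phi_{n,\Gamma_n}e^{h\cdot Z_n}]$ converges pointwise, with every derivative, to $\int_{\R^k\setminus K}e^{h\cdot z}\,d\gamma$. The derivatives are locally bounded uniformly in $n$, so the convergence is locally uniform. The same reasoning applies to $\phi_n$, and the second assertion follows.

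Finally, the sets $\{0\}\cup(\Gamma_n\setminus B_{2b})$ also realize $K$. Let $f_n^*$ and $c_n^*\to c$ be their statistics and critical values. If $\Gamma$ is as in the third assertion, then
\[
f_n^*(z)\leq f_{n,\Gamma}(z)\leq\max\{f_n^*(z),\,2b|z|\}.
\]
Choose $\epsilon$ so that $2bD(1+\epsilon)<c$. For large $n$, we have $2b|z|<c_n^*$ on $(1+\epsilon)K$ and $f_n^*>c_n^*$ outside it. Thus $f_{n,\Gamma}-c_n^*$ and $f_n^*-c_n^*$ have the same sign everywhere, and all such $\Gamma$ yield the same test.
\hfill $\Box$

\bigskip

Convergence alone cannot establish reversal. The gradient of $F_{n,\Gamma_n}$ at $0$ need not vanish, and any component of it that is tangent to $\Gamma_n$ produces nearby alternatives at which the restricted LRT wins. The third assertion of Lemma~\ref{lm:realize} lets us turn the tangent space away from this gradient without changing the test.

We also need a standard fact from differential topology \citep{michor:1994}. If $O$ is a connected open subset of $\R^k$ and $k\geq2$, then any $m$ distinct points of $O$ can be carried to any other $m$ distinct points of $O$ by a diffeomorphism with compact support in $O$.

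\begin{lemma}
Suppose that $F_K$ has positive definite Hessian on $B_b$ and is positive on $\{h\in S:|h|\geq b\}$. Let $\Gamma_n^0\subset\sqrt n\,\Theta$ be $d$-dimensional submanifolds through $0$, with $1\leq d<k$, that satisfy {\rm (A)} and meet $O=\operatorname{int}(S)\setminus B_{2b}$. Suppose that, for some $d$-dimensional subspace $T$ and some constant $C_0$,
\begin{equation}
\dist(h,T)\leq C_0|h|^2/\sqrt n\qquad\mbox{for all }h\in\Gamma_n^0\cap B_b.
\label{eq:flat}
\end{equation}
Then, for large $n$, there are diffeomorphisms that fix $0$, have support in $\operatorname{int}(S)$, and carry the $\Gamma_n^0$ to submanifolds $\Gamma_n$ that realize $K$ and satisfy
\[
F_{n,\Gamma_n}(h)>0\qquad\mbox{for all }h\in\Gamma_n\cap S,\ h\neq0.
\]
\label{lm:deform}
\end{lemma}

\subparagraph{Proof}
The set $O$ is open and connected, and it contains infinitely many points of $\Gamma_n^0$. Choose a finite subset of $O$ that comes within $1/n$ of every point of $\partial S$, and move points of $\Gamma_n^0$ onto it by a diffeomorphism supported in $O$. The resulting submanifolds $\Gamma_n^1$ satisfy (B). They satisfy (A) because nothing outside $S$ has changed.

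Let $F_n=F_{n,\Gamma_n^1}$ and $g_n=\nabla F_n(0)$. By Lemma~\ref{lm:realize}, the $g_n$ are bounded. By the same lemma, there is an $a>0$ such that, for large $n$, $F_n$ is positive on $S\setminus B_b$ and
\[
F_n(h)\geq g_n\cdot h+a|h|^2\qquad\mbox{on }B_b.
\]
Because $d<k$, there is a rotation $Q_n$ for which $Q_nT$ is orthogonal to $g_n$. Let $Q_n(t)$ be a smooth path of rotations that equals $Q_n$ for $t\leq b$ and the identity for $t\geq2b$. Let $\Gamma_n$ be the image of $\Gamma_n^1$ under the diffeomorphism $h\mapsto Q_n(|h|)h$. The $\Gamma_n$ still realize $K$, and $F_{n,\Gamma_n}=F_n$ by the third assertion of Lemma~\ref{lm:realize}. For nonzero $h\in\Gamma_n\cap B_b$, (\ref{eq:flat}) gives
\[
F_n(h)\geq\left(a-C_0|g_n|/\sqrt n\right)|h|^2,
\]
which is positive when $n$ is large.
\hfill $\Box$

\section{Reversing Submodels}
\label{reversal}

We now need a convex test that loses to the chi-squared test. Convex tests of a normal mean are admissible \citep{birnbaum:1955,stein:1956}, so no such test loses everywhere. Apart from a small ball about the null, however, the region in which it wins can be confined to the distant part of a narrow cone. The idea is to corrugate a small cap of the sphere $\partial B_r$. A fine corrugation acts like a random perturbation of the critical value, and so wastes power.

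\begin{lemma}
Fix a unit vector $v$ and an angle $\omega\in(0,\pi/4)$. Let $\mathcal C$ be the closed cone of vectors whose angle with $v$ is at least $2\omega$. There exist $b\in(0,r/32)$, $R>5r$, and a compact convex set $K$ with $\gamma(K)=1-\alpha$ and $B_{r/2}\subset K\subset B_{2r}$, such that
\begin{enumerate}
\item $F_K$ has positive definite Hessian on $B_b$;
\item $F_K(h)>0$ if $b\leq|h|\leq R$, and also if $h\in\mathcal C$ and $|h|\geq R$;
\item $ru$ lies in the interior of $K$ for every unit vector $u\in\mathcal C$.
\end{enumerate}
\label{lm:body}
\end{lemma}

\subparagraph{Proof}
Let $\sigma$ denote the uniform distribution on the unit sphere, and let $\Delta$ denote the spherical Laplacian. For $s$ near $0$, define $\rho(s)$ by $\gamma(B_{\rho(s)})=1-\alpha+s$. Then $\rho$ is smooth, $\rho(0)=r$, and $\rho'(0)>0$. Let $E$ be the closed cap of angular radius $\omega$ about $v$. Choose a smooth function $\chi$ with support in $E$, scaled so that
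\[
\mu(u)=\frac{\rho'(0)}{4r}(1-u_1^2)^4\chi(u)^2
\]
satisfies $\int\mu\,d\sigma=1$. For large integers $m$, set
\begin{gather*}
w_m=m^{-4}\Delta^2\{\chi(u)\cos mu_1\},\qquad p_m=m^{-3}w_m+m^{-6}(1-\mu),\\
K_m=\{tu:|u|=1,\ 0\leq t\leq\rho(p_m(u))\}.
\end{gather*}
Since $\int p_m\,d\sigma=0$, we have $\gamma(K_m)=1-\alpha$. The function $p_m$ and its first two derivatives are $O(1/m)$, so the Hessian of $|z|^2/\rho(p_m(z/|z|))^2$ converges to $2I/r^2$ uniformly in $z\neq0$. For large $m$, therefore, $K_m$ is convex and lies between $B_{r/2}$ and $B_{2r}$. Outside $E$ we have $p_m=m^{-6}>0$, which gives the third assertion.

Write $y=h\cdot u$. In polar coordinates,
\begin{equation}
F_{K_m}(h)=\int\int_0^{p_m(u)}e^{\rho(s)y}\,ds\,d\sigma(u).
\label{eq:polar}
\end{equation}
Integration by parts gives
\begin{equation}
\int w_me^{ry}\,d\sigma=m^{-4}\int\chi(u)\cos(mu_1)\,\Delta^2e^{ry}\,d\sigma.
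\label{eq:parts}
\end{equation}

We first choose $R$. Let $h\in\mathcal C$ be nonzero. The inner integral in (\ref{eq:polar}) is positive outside $E$, and the cap of radius $\omega/3$ about $h/|h|$ lies outside $E$. Thus the complement of $E$ contributes at least
\[
c_1m^{-6}\exp\{r|h|\cos(\omega/3)\}
\]
for some $c_1>0$. On $E$ we have $y\leq|h|\cos\omega$. For all large $m$, it follows that $\rho(s)y\leq r|h|\cos(2\omega/3)$ throughout the range of integration. There the inner integral equals $p_me^{ry}$ with an error of order $p_m^2|h|\exp\{r|h|\cos(2\omega/3)\}$. Using (\ref{eq:parts}), we find that the contribution of $E$ is at most
\[
c_2m^{-6}(1+|h|)^4\exp\{r|h|\cos(2\omega/3)\}
\]
in absolute value. The constants depend on neither $m$ nor $h$. Hence there is an $R>5r$ such that, for all large $m$, $F_{K_m}$ is positive on $\{h\in\mathcal C:|h|\geq R\}$.

Next let $|h|\leq R$. Taylor expansion of (\ref{eq:polar}) yields
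\[
m^6F_{K_m}(h)=m^3\!\int w_me^{ry}\,d\sigma+\int(1-\mu)e^{ry}\,d\sigma+\frac{\rho'(0)}2\int w_m^2\,ye^{ry}\,d\sigma+O(m^{-3}).
\]
The first term is $O(1/m)$ by (\ref{eq:parts}). The spherical gradient of $u_1$ has squared length $1-u_1^2$, so
\[
w_m=(1-u_1^2)^2\chi(u)\cos mu_1+O(1/m).
\]
By the Riemann-Lebesgue Lemma, $w_m^2$ converges weakly to $(1-u_1^2)^4\chi^2/2$. These statements remain valid after differentiation in $h$. Consequently, $m^6F_{K_m}$ converges uniformly on $B_R$, with its first two derivatives, to
\[
U(h)=\int e^{ry}\,d\sigma+\int(ry-1)e^{ry}\mu\,d\sigma.
\]
Now $U(0)=0$. Because $(x-1)e^x\geq-1$ for every real $x$,
\[
U(h)\geq\int\cosh(ry)\,d\sigma-1\geq\frac{r^2|h|^2}{2k}.
\]
It follows that the Hessian of $U$ is positive definite at $0$, and hence on $B_b$ for some $b\in(0,r/32)$. Take $K=K_m$ with $m$ sufficiently large.
\hfill $\Box$

\bigskip

We can now prove the main result.

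\begin{theorem}
Let $\Psi$ be a submodel whose directions $\{\theta/|\theta|:\theta\in\Psi,\ \theta\neq0\}$ are not dense in the unit sphere, and let $\alpha\in(0,1)$. There exist $R$ and $N$ with the following property. For every $n\geq N$, some diffeomorphism of $\Theta$ that fixes $0$ and every $\theta$ with $|\theta|\geq R/\sqrt n$ carries $\Psi$ to a submodel that is reversing for size $\alpha$ and sample size $n$.
\label{thm:main}
\end{theorem}

\subparagraph{Proof}
Choose $v$ and $\omega$ so that $\Psi\subset\mathcal C$, and take $b$, $R$, and $K$ from Lemma~\ref{lm:body}. Let $u^*$ minimize $H$ on the unit sphere and set $c=H(u^*)^2/2$. Then $c\geq r^2/8>2bD$, so (\ref{eq:cb}) holds. The gap $V$ lies in the shell $2b<|h|<4r$. Because $t_-(u^*)=t_+(u^*)$, it does not meet the ray through $u^*$. We will pass the submodel through this opening.

Dilate the sphere in stereographic coordinates with pole $v$, and then rotate it. This gives a smooth family $\Sigma_s$ of diffeomorphisms of the sphere, $0\leq s\leq1$, such that $\Sigma_0$ is the identity and $\Sigma_1$ carries every unit vector in $\mathcal C$ to within $1/n$ of $u^*$. Let $s(t)\in[0,1]$ be smooth, equal to $1$ on $[2b,4r]$, and equal to $0$ outside $(b,5r)$. Let $\Gamma_n^0$ be the image of $\sqrt n\,\Psi$ under the norm-preserving diffeomorphism
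\[
tu\mapsto t\,\Sigma_{s(t)}(u).
\]
Every limit point of the $\Gamma_n^0$ in the shell lies on the ray through $u^*$, so (A) holds. For large $n$, the set $\Gamma_n^0$ has points of every norm in $(0,R)$, so it meets $\operatorname{int}(S)\setminus B_{2b}$. In $B_b$ it agrees with $\sqrt n\,\Psi$, so (\ref{eq:flat}) holds with $T$ the tangent space of $\Psi$ at $0$.

Let $\Gamma_n$ be the submanifolds supplied by Lemma~\ref{lm:deform}. All of the deformations have taken place in $B_{5r}$, and $F_{n,\Gamma_n}>0$ at the nonzero points of $\Gamma_n\cap S$. Given any $R'\geq R$, Lemmas \ref{lm:realize} and \ref{lm:body} show that, for large $n$, $F_{n,\Gamma_n}$ is also positive on the compact set
\[
\{h:b\leq|h|\leq R\}\cup\{h\in\mathcal C:R\leq|h|\leq R'\}.
\]
It remains to treat $h\in\mathcal C\cap\sqrt n\,\Theta$ with $|h|>R'$, for some $R'$ that does not depend on $n$. We use the half-space comparison familiar from admissibility proofs \citep{birnbaum:1955,stein:1956}.

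By the third assertion of Lemma~\ref{lm:body} and compactness, there is a $\delta>0$ such that, for every unit vector $u\in\mathcal C$, the ball of radius $\delta$ about $(r+3\delta)u$ lies in $(1-\delta)K$. By compactness and the central limit theorem, there is a $p>0$ such that, for large $n$, each of these balls contains $Z_n$ with null probability at least $p$. By Lemma~\ref{lm:realize}, the restricted LRT eventually accepts on all of these balls, and the unrestricted LRT eventually accepts only within $B_{r+\delta}$. Taking $u=h/|h|$, we see that the ratio of Type II error probabilities satisfies
\begin{equation}
\frac{E_0[(1-\phi_{n,\Gamma_n})e^{h\cdot Z_n}]}{E_0[(1-\phi_n)e^{h\cdot Z_n}]}
\geq\frac{p\,e^{(r+2\delta)|h|}}{e^{(r+\delta)|h|}}=p\,e^{\delta|h|}.
\label{eq:far}
\end{equation}
Choose $R'\geq R$ so that $p\,e^{\delta R'}>1$. Then $\Gamma_n/\sqrt n$ is reversing for all large $n$.
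\hfill $\Box$

\bigskip

The hypothesis of Theorem~\ref{thm:main} holds for every submodel that lies in a closed half-space bounded by a hyperplane through the null. In particular, it holds for every exponential subfamily. The Hardy-Weinberg probabilities $(\tau^2,2\tau(1-\tau),(1-\tau)^2)$ form such a subfamily, as their natural parameters lie on a line. In the normal location model, moreover, a change of sample size merely rescales the parameter, and rescaling preserves linear subspaces. We obtain two special cases.

\begin{corollary}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item For every null value $\bar\tau\in(0,1)$ and all large $n$, there is a reversing smooth curve of trinomial distributions that coincides with the Hardy-Weinberg curve outside a neighborhood of the null of diameter $O(n^{-1/2})$.
\item In the model $\mbox{\rm Normal}(\theta,I_k)$, for every $n\geq1$ and $1\leq d<k$, there is a reversing submodel that coincides with a $d$-dimensional linear subspace outside a bounded set.
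\end{enumerate}
\label{cor:HW}
\end{corollary}

The order of the radius in Theorem~\ref{thm:main} cannot be reduced. Suppose that submodels $\Psi_n$ agree with $\Psi$ outside balls of radius $o(n^{-1/2})$ about $0$. Then $\sqrt n\,\Psi_n$ converges on bounded sets to the tangent space $T$. By the localization in the first paragraph of the proof of Lemma~\ref{lm:realize}, $2f_{n,\sqrt n\Psi_n}(z)$ converges locally uniformly to the squared length of the projection of $z$ on $T$. At local alternatives that converge to a nonzero $h\in T$, we are thus comparing chi-squared tests with $d$ and $k$ degrees of freedom and the same noncentrality. As in \citep{trosset:2016}, the former is strictly more powerful \citep{dasgupta:1974}.

Nor can the hypothesis on directions be omitted. In the bivariate normal model with $n=1$, consider any curve through $0$ that contains a tail of the spiral $(t\cos t,t\sin t)$. This property survives every compactly supported deformation. The restricted LRT accepts on a closed convex set $K$ with $\gamma(K)=1-\alpha$. Either $K=B_r$ and the two tests coincide, or $K\subset\{z:u\cdot z\leq r'\}$ for some unit vector $u$ and some $r'<r$. In the second case, the comparison (\ref{eq:far}), with the two tests interchanged, shows that the restricted LRT is more powerful at distant points of the spiral in direction $u$.

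\section{Loss of Power in High Dimensions}
\label{loss}

The difference in power in Theorem~\ref{thm:main} may be very small. When $k$ is large, it can be made close to $1-\alpha$. We use a core with many short axes and a few long ones, a shape that also causes trouble for least squares estimation \citep{zhang:2013}. The restricted LRT attends only to the short axes, while the detectable alternatives lie along the long ones.

Let $\Phi$ and $\varphi$ denote the standard normal distribution function and density.

\begin{lemma}
Fix $z$ and $\lambda_0>0$. If $q=m+(z+o(1))\sqrt{2m}$ as $m\to\infty$, then, uniformly in $0\leq\lambda\leq\lambda_0$,
\[
P\left(\chi^2_m(\lambda)>q\right)-P\left(\chi^2_m>q\right)=(1+o(1))\frac{\varphi(z)}{\sqrt{2m}}\,\lambda.
\]
\label{lm:chi}
\end{lemma}

\subparagraph{Proof}
Let $g_m$ denote the density of $\chi^2_m$. By the Poisson mixture representation, the derivative of the left-hand side with respect to $\lambda$ is
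\[
\sum_{i\geq0}e^{-\lambda/2}\frac{(\lambda/2)^i}{i!}\,g_{m+2+2i}(q)
=g_{m+2}(q)\sum_{i\geq0}e^{-\lambda/2}\frac{(\lambda/2)^i}{i!}\prod_{l=1}^i\frac q{m+2l}.
\]
The last sum converges uniformly to $1$, and Stirling's formula gives $\sqrt{2m}\,g_{m+2}(q)\to\varphi(z)$.
\hfill $\Box$

\begin{theorem}
Given $\alpha,\epsilon\in(0,1)$, there is a $k_0$ with the following property. In every exponential family of dimension $k\geq k_0$, for every simple null, every $1\leq d<k$, and all large $n$, there is a reversing submodel, diffeomorphic to a $d$-dimensional sphere, on which the power of the restricted LRT is everywhere less than $\alpha+\epsilon$ and the power of the unrestricted LRT somewhere exceeds $1-\epsilon$.
\label{thm:loss}
\end{theorem}

\subparagraph{Proof}
Define $z_j$ by $\Phi(z_j)=(1-\alpha)^{1/j}$. Since $\varphi(z_j)=O(\sqrt{\log j}/j)$, we can fix $j$ so that $\sqrt j\,\varphi(z_j)<\varphi(z_1)/4$. Fix $M\geq1$ so that $\Phi(M^2/\sqrt2-z_1)>1-\epsilon$.

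Write $k=jm+l$ with $1\leq l\leq j$, and set $L=2Mk^{1/4}$. Let $K$ be the product of $j$ balls of radius $\sqrt q$ in $\R^m$ and the cube $[-L,L]^l$, with $q$ chosen so that $\gamma(K)=1-\alpha$. This is possible for large $k$, and $q=m+(z_j+o(1))\sqrt{2m}$. The minimum of $H$ on the unit sphere is then $L$, attained at the last coordinate vector.

Take $c=3L^2/8$. The core $S$ lies in $B_{L/2}$, and $h^*=(0,\ldots,0,L/2)$ belongs to $\partial S$. Let $h'$ denote the first $jm$ coordinates of $h$. For $h\in S$,
\[
\sqrt q\,|h'|\leq H(h)\leq c+|h|^2/2\leq L^2/2.
\]
For large $k$, it follows that $|h'|^2\leq\lambda_0$, where $\lambda_0=5M^4j$. Set
\[
\lambda=\min\{|h|^2,\lambda_0\},\qquad a_k=\varphi(z_1)/\sqrt{2k},
\]
and note that $|h'|^2\leq\lambda$ and $|h|^2\leq L^2\lambda$ on $S$.

Let $\pi_K(h)=1-\gamma(K-h)$ and $\pi_B(h)=1-\gamma(B_r-h)$. The change in a product of probabilities is at most the sum of the absolute changes in its factors. By Lemma~\ref{lm:chi} and the choice of $j$, the $j$ balls contribute at most $a_k|h'|^2/3$ to $\pi_K(h)-\alpha$. An interval contributes $\zeta(t)-\zeta(0)$, where $t$ is the corresponding coordinate of $h$ and $\zeta(t)=\Phi(t-L)+\Phi(-t-L)$. The function $\zeta$ is even, and $0\leq\zeta''\leq2L\varphi(L/2)$ on $[-L/2,L/2]$. Since $L^3\varphi(L/2)=o(a_k)$, we conclude that, for large $k$ and all $h\in S$,
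\[
\pi_K(h)-\alpha\leq a_k|h'|^2/3+L\varphi(L/2)|h|^2\leq a_k\lambda/2.
\]
On the other hand, Lemma~\ref{lm:chi} and monotonicity in the noncentrality give $\pi_B(h)-\alpha\geq3a_k\lambda/4$. Also, $|h^*|^2=M^2\sqrt k$, so $\pi_B(h^*)\to\Phi(M^2/\sqrt2-z_1)$. Thus there is a $k_0$ such that, for $k\geq k_0$,
\begin{equation}
\max_S\pi_K<\alpha+\epsilon,\qquad\pi_B(h^*)>1-\epsilon,\qquad F_K(h)\geq\frac{a_k|h|^2}{4L^2}\ \mbox{ on }S.
\label{eq:three}
\end{equation}

Fix $k\geq k_0$. The last inequality and $F_K(0)=0$ imply that the Hessian of $F_K$ is positive definite near $0$. Let $\Gamma^0\subset\operatorname{int}(S)$ be a smoothly embedded $d$-sphere that coincides with a subspace $T$ near $0$. Choose $b$ small enough that (\ref{eq:cb}) holds, the Hessian is positive definite on $B_b$, $\Gamma^0\cap B_b\subset T$, and $\Gamma^0\not\subset B_{2b}$. Lemma~\ref{lm:deform}, with $\Gamma_n^0=\Gamma^0$, produces spheres $\Gamma_n\subset S$ that realize $K$ and for which $\Gamma_n/\sqrt n$ is reversing. By (B), they contain points that converge to $h^*$. The two bounds on power follow from (\ref{eq:three}) and Lemma~\ref{lm:realize}.
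\hfill $\Box$

\section{The Helicoid}
\label{helicoid}

If the null hypothesis is composite, then reversal occurs on familiar surfaces. Let the model be $\mbox{Normal}(\theta,I_3)$ and test $H_0:\theta_1=\theta_2=0$. The unrestricted LRT rejects if and only if
\[
\Lambda_3=n(\bar X_1^2+\bar X_2^2)>q_0=2\log(1/\alpha).
\]
If $\Psi$ is a surface that contains the null axis, then the restricted LRT statistic is $\Lambda_2=\Lambda_3-n\dist(\bar X,\Psi)^2$. We begin with a short example in the spirit of \citep{warrack:1984}, in which one critical region contains the other.

\subparagraph{Example}
Let $\Psi=\{(s\cos t^2,s\sin t^2,t):s,t\in\R\}$, a closed analytic surface. We have
\[
\dist(x,\Psi)\leq\sqrt{x_3^2+\pi}-|x_3|,
\]
so $\Lambda_3-\Lambda_2\to0$ in probability as $\theta$ tends to infinity along the axis. The supremum of $P_\theta(\Lambda_2>c)$ over the null hypothesis is therefore $P(\chi^2_2>c)$, and both LRTs of size $\alpha$ have critical value $q_0$. Now $\Lambda_2\leq\Lambda_3$, and the open set $\{\Lambda_2<q_0<\Lambda_3\}$ is nonempty because $\Psi$ contains no cylinder about the axis. Hence $\Psi$ is reversing for every $n$ and every $\alpha$.
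\hfill $\Box$

\bigskip

This example does not contradict the asymptotic theorem in \citep{trosset:2016}, which uses critical values that are justified at each null point separately. One might object that the example merely penalizes a conservative test. That objection does not apply to the ordinary helicoid,
\[
\Psi_\kappa=\{(s\cos\kappa t,\,s\sin\kappa t,\,t):s,t\in\R\}.
\]
Its screw symmetry makes both LRTs similar, with power functions that depend only on $|s|$. We take $n=1$; for general $n$, replace $\kappa$ by $\kappa/\sqrt n$.

Write $(X_1,X_2)=\sqrt Q\,(\cos\Omega,\sin\Omega)$, and let $W$ be the distance from $\kappa X_3-\Omega$ to the nearest multiple of $\pi$. Under $H_0$, the variables $Q\sim\chi^2_2$ and $W\sim\mbox{Uniform}[0,\pi/2]$ are independent. The two statistics are $\Lambda_3=Q$ and
\[
\Lambda_2=\max_{v\in\R}\left\{Q\cos^2v-(W-v)^2/\kappa^2\right\}.
\]
The maximum is attained with $0\leq v\leq W$. Thus the restricted LRT, with critical value $c>0$, rejects if and only if $Q>q(W)$, where
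\[
q(w)=\inf_{0\leq v\leq w}\frac{c+(w-v)^2/\kappa^2}{\cos^2v}.
\]
Substituting $y=w-v$ shows that $q$ is nondecreasing. Let
\[
J=1\{Q>q_0\}-1\{Q>q(W)\},\qquad p=E_0|J|,\qquad\eta=\frac c{1+c\kappa^2}.
\]
Both tests have size $\alpha$, so $E_0J=0$. The next lemma bounds from below the probability $p$ that they disagree.

\begin{lemma}
If $\kappa\geq2$, then $q(3\pi/8)-q(\pi/8)\geq\eta$ and
\[
\frac p\alpha\geq\frac{q_0}{10(2+\kappa^2q_0)}.
\]
\label{lm:disagree}
\end{lemma}

\subparagraph{Proof}
The choices $v=0$ and $v=w$ give
\[
q(w)\leq c+\min\{w^2/\kappa^2,\,c\tan^2w\}\leq c+2\eta\tan^2w.
\]
Because $\sec^2v\geq1+v^2$,
\[
q(w)\geq\min_v\{c+cv^2+(w-v)^2/\kappa^2\}=c+\eta w^2.
\]
Hence $q(W)\leq c+0.35\eta$ when $W\leq\pi/8$, and $q(W)\geq c+1.35\eta$ when $W\geq3\pi/8$. This proves the first claim. Each of the two events has null probability $1/4$.

We have $\alpha=E_0e^{-q(W)/2}\leq e^{-c/2}$ and $p=E_0|e^{-q(W)/2}-\alpha|$. As $\eta\leq1/4$,
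\[
p\geq\tfrac14e^{-c/2}\left(e^{-0.175\eta}-e^{-0.675\eta}\right)\geq\tfrac18\alpha\eta\,e^{-0.675\eta}\geq\alpha\eta/10.
\]
If $q_0\leq2c$, then $\eta\geq q_0/(2+\kappa^2q_0)$ and we are done. If $q_0>2c$, then $q(W)\leq1.35c<0.7q_0$ when $W\leq\pi/8$. In that case,
\[
p=2E_0\left(e^{-q(W)/2}-\alpha\right)_+\geq\tfrac12\alpha\left(e^{0.15q_0}-1\right)>\alpha q_0/20,
\]
which also suffices.
\hfill $\Box$

\begin{theorem}
Let $\kappa\geq2$. The helicoid $\Psi_\kappa$ is reversing for every $\alpha\in(0,1)$ such that
\[
1+\kappa^2\log(1/\alpha)\leq e^{2\kappa^2}/200.
\]
It is not reversing if $\kappa^2\log(1/\alpha)\geq400\,e^{2\kappa^2}$.
\label{thm:helicoid}
\end{theorem}

\subparagraph{Proof}
By symmetry, it suffices to consider $\theta=(s,0,0)$. The likelihood ratio with respect to $\theta=0$ is $\exp(s\sqrt Q\cos\Omega-s^2/2)$. Under $\theta=0$, the variables $Q$, $X_3$, and $\kappa X_3-\Omega$ (modulo $2\pi$) are independent, and the last is uniform. The likelihood ratio of $(Q,W)$ is therefore
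\[
e^{-s^2/2}E_\xi\cosh\left(s\sqrt Q\cos(\kappa\xi-W)\right),
\]
where the expectation is over an independent standard normal $\xi$.

Relative to the uniform distribution, $\kappa\xi$ modulo $\pi$ has density $1+2\sum_{m\geq1}e^{-2m^2\kappa^2}\cos2mx$. This differs from $1$ by at most $\delta=2.01e^{-2\kappa^2}<0.001$. Hence
\[
E_\xi\cos^{2j}(\kappa\xi-w)=4^{-j}\binom{2j}j\{1+e_j(w)\},
\]
where $|e_j|\leq\delta$, $e_0=0$, and $e_1(w)=e^{-2\kappa^2}\cos2w$. Expanding the hyperbolic cosine and using $E_0J=0$, we find that the unrestricted power minus the restricted power is
\begin{equation}
e^{-s^2/2}\sum_{j\geq1}\frac{(s^2q_0/4)^j}{(j!)^2}\,I_j,\qquad
I_j=E_0\left[J\left\{(Q/q_0)^j(1+e_j(W))-1\right\}\right].
\label{eq:series}
\end{equation}

For the first assertion, we show that every $I_j$ is positive. If $J=1$ then $Q>q_0$, and if $J=-1$ then $Q\leq q_0$. In either case the integrand in $I_j$ is at least $(|Q-q_0|-\delta Q)/q_0$. Thus
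\[
q_0I_j\geq(1-\delta)E_0\left[\,|J|\,|Q-q_0|\,\right]-\delta q_0p.
\]
The event $\{J=1\}$ has probability $p/2$, and the density of $Q$ on $(q_0,\infty)$ is at most $\alpha/2$. The expectation above is therefore at least $\int_0^{p/\alpha}(\alpha/2)x\,dx=p^2/(4\alpha)$. By Lemma~\ref{lm:disagree},
\[
I_j\geq p\left[\frac{1-\delta}{80\{1+\kappa^2\log(1/\alpha)\}}-\delta\right]
\geq p\,e^{-2\kappa^2}\{2.5(1-\delta)-2.01\}>0.
\]

For the second assertion, it suffices to show that $I_1<0$, for then (\ref{eq:series}) is negative for small $s\neq0$. We have
\[
q_0I_1=E_0\left[\,|J|\,|Q-q_0|\,\right]+e^{-2\kappa^2}E_0[JQ\cos2W].
\]
Both $q(W)$ and $q_0$ lie in $[c,\,c+\pi^2/(4\kappa^2)]$. This interval has length less than $1$, so on it the density of $Q$ lies between $\alpha/4$ and $\alpha$. The first expectation is therefore at most $7\alpha/\kappa^4$. Our hypothesis implies that $q_0\geq2$, whence $c\geq q_0/2\geq1$ and $\eta\geq1/(2\kappa^2)$. Let $G(x)=E_0[Q\,1\{Q\leq x\}]$, so that $G'\geq\alpha q_0/8$ on the interval. Since $E_0[JQ\mid W]=G(q(W))-G(q_0)$,
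\[
E_0[JQ\cos2W]=-\frac2\pi\int_0^{\pi/4}\left\{G(q(\pi/2-w))-G(q(w))\right\}\cos2w\,dw.
\]
The integrand is nonnegative. By Lemma~\ref{lm:disagree}, it is at least $\eta\alpha q_0/(8\sqrt2)$ on $[0,\pi/8]$. Consequently,
\[
q_0I_1\leq\frac\alpha{\kappa^4}\left(7-\frac{\kappa^2q_0e^{-2\kappa^2}}{100}\right),
\]
which is negative because $\kappa^2q_0\geq800e^{2\kappa^2}$.
\hfill $\Box$

\bigskip

The bounds $e^8>2980$ and $e^{18}>6.5\times10^7$ give concrete instances.

\begin{corollary}
With one observation, $\Psi_2$ is reversing for every $\alpha\in[0.05,1)$, and $\Psi_3$ is reversing for every $\alpha\in[10^{-15000},1)$.
\end{corollary}

\section{Discussion}
\label{disc}

The counterexamples in \citep{trosset:2016} leave the restricted and unrestricted LRTs incomparable. On a reversing submodel, the restricted LRT is inadmissible, and the test that dominates it is the one that it was meant to improve. Theorem~\ref{thm:main} shows that smoothness, small dimension, and a large sample do not suffice to exclude this possibility. A finite-sample guarantee of superiority must control the geometry of the submodel at the scale $n^{-1/2}$. This is relevant when a submodel is estimated from data, as contemplated in \citep{trosset:2019}, because an estimate can be accurate to within $O(n^{-1/2})$ and still be reversing.

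The submodels in Theorems \ref{thm:main} and \ref{thm:loss} are tightly folded near the null, and they depend on the null, on $\alpha$, and on $n$. We do not suggest that they are typical. The dependence on $n$ cannot be avoided: by the remark that follows Corollary~\ref{cor:HW}, a fixed submodel with a simple null and a fixed size is reversing for only finitely many sample sizes. We do not know if the dependence on $\alpha$ can be avoided for every $n$, as it is for $n=1$ in the Elementary Example.

In the normal model, the bound $\alpha+\epsilon$ in Theorem~\ref{thm:loss} cannot be replaced by $\alpha$. Indeed, take $n=1$ and a simple null. The acceptance probability of a restricted LRT is proportional to $\gamma(K-\theta)$, where $K$ is a convex sublevel set of the test statistic. This function of $\theta$ is log-concave, and its logarithmic gradient at $0$ is the centroid $\bar z=\int_Kz\,d\gamma/\gamma(K)$. Power less than $\alpha$ at every alternative would thus require $\theta\cdot\bar z>0$ at every alternative. But then the statistic would be nondecreasing in the direction $\bar z$, so $\int_K\bar z\cdot z\,d\gamma\leq0$ and $\bar z=0$, a contradiction. The restricted LRT of a simple hypothesis about a normal mean is therefore never worse than useless at every alternative. Theorem~\ref{thm:loss} shows that it can be arbitrarily close to useless, even on a curve along which the unrestricted LRT attains power near one.

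\begin{thebibliography}{99}

\bibitem{abudayyeh:2003}
W.~Abu-Dayyeh, J.~Al-Jararha, and K.~Madan (2003). Counterexample to the general LRT conjecture, as described in Section~1 of \citep{trosset:2016}.

\bibitem{alghattas:2026}
O.~Al-Ghattas. Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041, 2026.

\bibitem{alrawwash:1986}
Al-Rawwash. Ph.D. dissertation, 1986, as described in Section~1 of \citep{trosset:2016}.

\bibitem{birnbaum:1955}
A.~Birnbaum. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. {\em Annals of Mathematical Statistics}, 26:21--36, 1955.

\bibitem{dasgupta:1974}
S.~Das Gupta and M.~D. Perlman. Power of the noncentral $F$-test: Effect of additional variates on Hotelling's $T^2$-test. {\em Journal of the American Statistical Association}, 69:174--180, 1974.

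\bibitem{lehmann:1986}
E.~L. Lehmann. {\em Testing Statistical Hypotheses}. Second edition, Wiley, New York, 1986.

\bibitem{lehmann:2006}
E.~L. Lehmann. On likelihood ratio tests. {\em IMS Lecture Notes--Monograph Series}, 49:1--8, 2006.

\bibitem{menendez:1992}
J.~A. Men\'endez, C.~Rueda, and B.~Salvador. Dominance of likelihood ratio tests under cone constraints. {\em Annals of Statistics}, 20:2087--2099, 1992.

\bibitem{menendez:1991}
J.~A. Men\'endez and B.~Salvador. Anomalies of the likelihood ratio test for testing restricted hypotheses. {\em Annals of Statistics}, 19:889--898, 1991.

\bibitem{michor:1994}
P.~W. Michor and C.~Vizman. $n$-transitivity of certain diffeomorphism groups. {\em Acta Mathematica Universitatis Comenianae}, 63:221--225, 1994.

\bibitem{praestgaard:2012}
J.~Praestgaard. A note on the power superiority of the restricted likelihood ratio test. {\em Journal of Multivariate Analysis}, 104:1--15, 2012.

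\bibitem{stein:1956}
C.~Stein. The admissibility of Hotelling's $T^2$-test. {\em Annals of Mathematical Statistics}, 27:616--623, 1956.

\bibitem{trosset:2016}
M.~W. Trosset, M.~Gao, and C.~E. Priebe. On the power of likelihood ratio tests in dimension-restricted submodels. arXiv:1608.00032, 2016.

\bibitem{trosset:2019}
M.~W. Trosset and C.~E. Priebe. Approximate information tests on statistical submanifolds. arXiv:1903.08656, 2019.

\bibitem{warrack:1984}
G.~Warrack and T.~Robertson. A likelihood ratio test regarding two nested but oblique order-restricted hypotheses. {\em Journal of the American Statistical Association}, 79:881--886, 1984.

\bibitem{wei:2019}
Y.~Wei, M.~J. Wainwright, and A.~Guntuboyina. The geometry of hypothesis testing over convex cones: Generalized likelihood ratio tests and minimax radii. {\em Annals of Statistics}, 47:994--1024, 2019.

\bibitem{zhang:2013}
L.~Zhang. Nearly optimal minimax estimator for high-dimensional sparse linear regression. {\em Annals of Statistics}, 41:2149--2175, 2013.

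\end{thebibliography}

\end{document}
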